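\documentclass{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\TM}{\mathrm{TM}_J}
\newcommand{\argmin}{\mathop{\rm argmin}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Minimax Noise Calibration in Robust and Sparse\\ High-Dimensional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust sparse regression can be tuned with an estimate of the noise level that is correct up to a constant factor, and this does not require the noise to have a density. We ask how accurately the noise can be learned in the same generality. There are $n$ observations, $d$ covariates, $s$ nonzero coefficients and $o$ adversarial responses. For the absolute moment of noise with $M\ge2$ moments, two linear programs achieve the error $n^{-1/2}+s\log(d)/n+(o/n)^{1-1/M}$. For the distribution function of completely arbitrary noise, an exhaustive-search estimator that knows neither $s$ nor $o$ achieves the uniform error $n^{-1/2}+(s\log(nd)/n)^{3/4}+o/n$. Both rates are minimax optimal in the usual sparse regime, and the second is optimal up to logarithms for all $s\le n/2$. In particular, the noise distribution can be estimated at the rate $n^{-1/2}$ only up to sparsity about $n^{1/3}$. A low-degree lower bound indicates that efficient procedures cannot improve on the exponent $1/2$ in place of $3/4$.
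\end{abstract}

\section{Introduction}
Sparse linear regression is usually studied as a problem about the coefficients. However, choosing a penalty, building a prediction interval and flagging an observation all require information about the noise. Consider the model
\begin{align}\label{model}
y_i=\x_i^\top\be^*+\mu^*+\sqrt n\,\theta_i+\xi_i,\qquad i=1,\dots,n.
\end{align}
The covariates $\x_i\in\R^d$ are i.i.d.\ with mean zero and covariance $\Sigma$, and $\|\be^*\|_0\le s$ with $1\le s\le d$. The noise variables $\xi_i$ are i.i.d.\ and independent of the covariates. An adversary who sees the whole sample chooses $\theta_1,\dots,\theta_n$, at most $o$ of which are nonzero. We write $\|\vv\|_\Sigma^2=\vv^\top\Sigma\vv$.

Sasai and Fujisawa \cite{SF} study this model for centered noise. Their error bound for $\be^*$ is proportional to the absolute moment $\varsigma^*=\E|\xi_i|$. They difference pairs of observations and then alternate penalized Huber regression with a median-of-means estimate of the absolute moment. This calibrates the noise level up to a constant factor, which is enough for tuning. Their noise need not have a density.

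In this paper, we take the calibration itself as the object of study. \emph{How accurately can $\varsigma^*$, or the whole noise distribution, be estimated when no smoothness of the noise is assumed?}

The natural answer is to use residuals. At a fixed $\be$, an uncontaminated residual is $\mu^*+\xi+Z$, where $Z=\x^\top(\be^*-\be)$. For smooth noise, $Z$ causes a bias of second order because $\E Z=0$. In general it does not. Jensen's inequality gives
\begin{align}\label{plugin}
\E|\xi+Z|-\E|\xi|\ge\Pb(\xi=0)\,\E|Z|,
\end{align}
which is of first order. The situation is worse for the distribution function $F$ of $\mu^*+\xi$. If $F$ has a jump of size $p$ and $Z$ has a density, then the distribution function of the residual is at uniform distance at least $p/2$ from $F$, however small $Z$ is.

On the other hand, the features of the noise that cause these biases are also informative about $\be^*$. We determine how far the second effect compensates for the first. For standard Gaussian covariates, $s\le d^{0.49}$ and $n$ polynomial in $d$, the minimax rates are
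\begin{align}
|\hat\varsigma-\varsigma^*|&\asymp \frac1{\sqrt n}+\frac{s\log d}{n}+\Big(\frac on\Big)^{1-\frac1M}
&&\text{over centered noise with }\E|\xi|^M\le1,\label{rate1}\\
\|\hat F-F\|_\infty&\asymp\frac1{\sqrt n}+\Big(\frac{s\log d}{n}\Big)^{\frac34}+\frac on
&&\text{over all noise distributions.}\label{rate2}
\end{align}
Thus the unknown coefficients cost no more for $\varsigma^*$ than they do under Gaussian noise. The distribution function is estimable uniformly over all laws, including discrete and singular ones, but with the exponent $3/4$. The same exponent governs the interquartile range. Two standard measures of the noise scale therefore have different minimax rates.

Section \ref{sec:rw} reviews earlier work and outlines the approach, and Section \ref{sec:mr} states the estimators and theorems. Sections \ref{sec:abs} and \ref{sec:cdf} explain why the two estimators work. The proofs are in the appendix.

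\section{Related Work and Our Approach}\label{sec:rw}
Work on contaminated responses has concentrated on the coefficients; see \cite{MNW,SF,DGKPX} and their references. Without outliers, the noise \emph{variance} can be estimated at the rate $n^{-1/2}+s\log(d)/n$ \cite{SZ}. Lower bounds and the dense regime are studied in \cite{VG}, and the sparse sequence model with unknown noise law is treated in \cite{CCNT}. The variance is special because $\E(\xi+Z)^2-\E\xi^2=\E Z^2$ for every noise law, so the problem \eqref{plugin} does not arise.

The empirical distribution of residuals in growing dimension is studied in \cite{Mam,CL,CGL}. These are the closest results to \eqref{rate2}. They analyze particular estimators under smoothness conditions on the noise density. The exponent $3/4$ is familiar from the remainder in the Bahadur representation \cite{Bah}, and conditions of the form $d^3\ll n$, up to logarithms, appear as sufficient conditions in \cite{HS,CL}. We are not aware of an earlier upper bound that covers all noise laws, or of a minimax lower bound for the noise distribution with this exponent.

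Our approach has three parts.
\begin{itemize}
\item \textbf{The absolute moment is a minimum.} By Jensen's inequality, $\varsigma^*$ is the minimum over $\be$ of $\E|\xi+Z|$. We therefore minimize the absolute residuals before averaging them. This loss may be flat near $\be^*$, so we add the absolute loss of the differenced data of \cite{SF}, which has curvature for every noise law. Absolute losses of differences go back to rank regression \cite{Jae}, and their scale-free tuning is used in \cite{WPBLW}. The averages are trimmed means, analyzed in the manner of \cite{LM}.
\item \textbf{The distribution function requires tests of independence.} We choose $\be$ so that the residuals look independent of the covariates, a principle due to Manski \cite{Man}; see also \cite{BW}. What matters here is the choice of test sets. One family forces the noise to have little mass on short intervals. A second family of thin wedges then has small variance, and it controls the bias.
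\item \textbf{The lower bounds hide a small oscillation in the noise.} For sparse vectors we use the chi-square method of \cite{ITV,VG}, with a Hermite expansion as in \cite{DKS}. That method is not sharp for $s\gg\sqrt d$. There we instead compare two posterior draws of the noise vector with a mixture of product measures. The hardness of oscillating noise is related to continuous LWE \cite{BRST}. A computational gap for recovering $\be^*$ when the noise has an atom is shown in \cite{DGKLP}.
\end{itemize}

\section{Method and Result}\label{sec:mr}
\subsection{Method}
We take $n$ even and $\delta\le1/9$. The symbol $\lesssim$ hides a numerical constant, and $\lesssim_L$ hides a constant that depends only on $L\ge1$. The first two assumptions are used for $\varsigma^*$. The third is the only one used for $F$.

\begin{assumption}\label{a:cov}
We have $\max_j\Sigma_{jj}\le1$ and $\|\x_i^\top\vv\|_{\psi_2}\le L\|\vv\|_\Sigma$ for all $\vv$. For some $\kappa>0$, $\|\vv\|_\Sigma^2\ge\kappa\|\vv\|_2^2$ whenever $\|\vv\|_1\le4\sqrt s\|\vv\|_2$.
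\end{assumption}
\begin{assumption}\label{a:noise}
We have $\E\xi_i=0$ and $\E|\xi_i|^M\le\sigma_M^M$ for some $M\ge2$ and $\sigma_M>0$.
\end{assumption}
\begin{assumption}\label{a:dens}
Whenever $\|\vv\|_\Sigma=1$, the variable $\x_i^\top\vv$ has a density bounded by $L$, and $\E|\x_i^\top\vv|^3\le L^3$.
\end{assumption}
Assumption \ref{a:dens} holds with a numerical $L$ for every centered Gaussian or log-concave design, even if $\Sigma$ is singular.

Pair each $i\le n/2$ with $i+n/2$, and let $i'$ denote the partner of $i$. Define
\[
r_i(\be)=y_i-\x_i^\top\be,\qquad \mathcal D(\be)=\frac1n\sum_{i=1}^n|r_i(\be)-r_{i'}(\be)|.
\]
For $a\in\R^n$, let $\bar a$ be its mean. Let $\TM(a)$ be its mean after the $J$ largest and the $J$ smallest entries are deleted, and let $\|a\|_{[J]}=n^{-1}\max_{|I|\le J}\sum_{i\in I}|a_i|$.

\begin{algorithm}[H]
\caption{ABSOLUTE-MOMENT-ESTIMATION}\label{alg:abs}
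\begin{algorithmic}[1]
\REQUIRE Data $\{y_i,\x_i\}_{i=1}^n$, penalty level $\lambda$, trimming level $J$
\STATE $\tilde\be\leftarrow\argmin_{\be}\{\mathcal D(\be)+\lambda\|\be\|_1\}$
\STATE $\hat\mu\leftarrow\TM\big((r_i(\tilde\be))_{i\le n}\big)$
\STATE $\hat\be\leftarrow\argmin_{\be}\{\mathcal D(\be)+\frac1n\sum_{i}|r_i(\be)-\hat\mu|+\lambda\|\be\|_1\}$
\RETURN $\hat\mu$ and $\hat\varsigma=\TM\big((|r_i(\hat\be)-\hat\mu|)_{i\le n}\big)$
\end{algorithmic}
\end{algorithm}

For the second estimator, let $\mathcal W$ consist of the following subsets of the $(r,z)$-plane, where $t\in\R$:
\[
W_t^0=\{r\le t,\ z>0\},\qquad W_t^+=\{r-z\le t<r\},\qquad W_t^-=\{r\le t<r-z\}.
\]
For $\be,\vv\in\R^d$ and $W\in\mathcal W$, we pair each residual first with its own covariate and then with that of its partner:
\[
\hat p(W)=\frac1n\sum_{i=1}^n\I\{(r_i(\be),\x_i^\top\vv)\in W\},\qquad
\hat p'(W)=\frac1n\sum_{i=1}^n\I\{(r_i(\be),\x_{i'}^\top\vv)\in W\}.
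\]
Let $\gamma_j=\mathrm C_0\{(j+1)\log(nd)+\log(1/\delta)\}/n$, where $\mathrm C_0$ is a sufficiently large numerical constant. With $\gamma=\gamma_{\|\be\|_0+\|\vv\|_0}$, define
\begin{align}\label{crit}
\mathcal T(\be)=\max_{\vv\in\R^d,\,W\in\mathcal W}\Big[|\hat p(W)-\hat p'(W)|-2\sqrt\gamma\Big(\sqrt{\hat p(W)}+\sqrt{\hat p'(W)}\Big)-\gamma\Big]_+ .
\end{align}

\begin{algorithm}[H]
\caption{DISTRIBUTION-ESTIMATION}\label{alg:cdf}
\begin{algorithmic}[1]
\REQUIRE Data $\{y_i,\x_i\}_{i=1}^n$, confidence level $\delta$
\STATE $\check\be\leftarrow\argmin_{\be}\{\mathcal T(\be)+\gamma_{\|\be\|_0}^{3/4}\}$
\RETURN $\hat F(t)=\frac1n\sum_i\I\{r_i(\check\be)\le t\}$
\end{algorithmic}
\end{algorithm}
The criteria take finitely many values, so the maximum in \eqref{crit} and the minimum in Algorithm \ref{alg:cdf} are attained. In both algorithms any minimizer may be used.

\subsection{Result}
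\begin{theorem}\label{t:abs}
Suppose that Assumptions \ref{a:cov} and \ref{a:noise} hold, and let $O\ge o$ be an integer. Set $J=2O+\lceil12\log(1/\delta)\rceil$ and $\lambda=\mathrm C_\lambda L\sqrt{\log(d/\delta)/n}$, where $\mathrm C_\lambda$ is a sufficiently large numerical constant. Assume that
\[
\mathrm R:=\sqrt{\frac{\log(1/\delta)}n}+\frac{s\log(d/\delta)}{\kappa n}+\Big(\frac On\Big)^{1-\frac1M}
\]
is smaller than a constant depending only on $L$. Then, with probability at least $1-12\delta$, the output of Algorithm \ref{alg:abs} satisfies
\[
|\hat\varsigma-\varsigma^*|+|\hat\mu-\mu^*|\lesssim_L\sigma_M\mathrm R .
\]
\end{theorem}
\begin{remark}
Algorithm \ref{alg:abs} solves two linear programs. It does not use $s$, $M$ or the noise level. Like the sharper bounds of \cite{SF}, it uses a bound on $o$. The theorem also improves the sparsity term in the intercept bound of \cite{SF} from $\sqrt{s\log(ed/s)/n}$ to $s\log(d)/n$.
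\end{remark}

Let $F_n$ be the empirical distribution function of the unobserved variables $e_i=\mu^*+\xi_i$.
\begin{theorem}\label{t:cdf}
Suppose that Assumption \ref{a:dens} holds. For every noise distribution, with probability at least $1-\delta$, the output of Algorithm \ref{alg:cdf} satisfies
\[
\|\hat F-F_n\|_\infty\lesssim_L\Big(\frac{s\log(nd)+\log(1/\delta)}n\Big)^{3/4}+\frac on .
\]
With probability at least $1-2\delta$, the same bound plus $\sqrt{\log(1/\delta)/n}$ holds for $\|\hat F-F\|_\infty$.
\end{theorem}
\begin{remark}
Algorithm \ref{alg:cdf} does not use $s$, $o$, $L$, $\Sigma$ or any property of the noise. Suppose that $s\log(nd)/n^{1/3}\to0$ and $o/\sqrt n\to0$, and take $\delta=1/n$. Then $\sqrt n\|\hat F-F_n\|_\infty\to0$ in probability, uniformly in $F$. Hence the Dvoretzky--Kiefer--Wolfowitz band around $\hat F$ is asymptotically valid for every noise law.
\end{remark}

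For the lower bounds, put $k=s\log(1+d/s^2)$.
\begin{theorem}\label{t:low}
Let $\x_i\sim N(0,I_d)$, $s\le n/2$ and $k\le n$.
\begin{enumerate}
\item[(i)] For every estimator $\hat\varsigma$, there is an instance of \eqref{model} satisfying Assumption \ref{a:noise} with $\sigma_M=1$ in which, with probability at least $1/4$,
\[
|\hat\varsigma-\varsigma^*|\ge c_M\Big(\frac1{\sqrt n}+\frac kn+\Big(\frac on\Big)^{1-\frac1M}\Big).
\]
Here $c_M>0$ depends only on $M$.
\item[(ii)] For every estimator $\hat F$, there is an instance of \eqref{model} in which, with probability at least $1/4$,
\[
\|\hat F-F\|_\infty\gtrsim\frac1{\sqrt n}+\Big(\frac kn\Big)^{3/4}+\frac{(s/n)^{3/4}}{\sqrt{\log(2s)}}+\frac on .
\]
The noise can be taken to be subGaussian with a density bounded by $1$. The term $(k/n)^{3/4}$ is also a lower bound for estimating the interquartile range of the noise.
\end{enumerate}
\end{theorem}

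If $s\le d^{1/2-a}$ and $n\le d^{1/a}$ for a fixed $a>0$, then $k$, $s\log d$ and $s\log(nd)$ have the same order. The three theorems therefore give the following.
\begin{corollary}
Fix $a>0$ and $M\ge2$. Let $\x_i\sim N(0,I_d)$, $s\le d^{1/2-a}$ and $n\le d^{1/a}$, and let $s\log(d)/n$ and $o/n$ be sufficiently small. Then \eqref{rate1} and \eqref{rate2} are the minimax rates in probability, with constants depending only on $a$ and $M$.
\end{corollary}
\begin{remark}
For $F$, the bounds match up to logarithms for all $s\le n/2$, including ordinary linear regression with $s=d$. In that model the rate $n^{-1/2}$ is attainable without outliers if $d\log n\lesssim n^{1/3}$, and it is unattainable if $d/(\log d)^{2/3}\gg n^{1/3}$. We do not determine the rate for $\varsigma^*$ when $s\gg\sqrt d$.
\end{remark}

Algorithm \ref{alg:cdf} is an exhaustive search. The last result suggests that this cannot be avoided.
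\begin{theorem}\label{t:ld}
Let $\x_i\sim N(0,I_d)$, $o=0$, $k\le n$, and let $D\ge1$ be an integer. There are distribution functions $F_0,F_1$ with densities bounded by $1$ and
\[
\|F_0-F_1\|_\infty\gtrsim\sqrt{\frac{k}{n(D+\log n)}},
\]
and, for $j=0,1$, mixtures $\Pb_j$ of instances of \eqref{model} with $F=F_j$, that have the following property. If $T\in L^2(\Pb_0)$ is a polynomial of degree at most $D$ in each $\x_i$, with coefficients depending arbitrarily on the responses, then $|\E_1T-\E_0T|\le\sqrt{\mathrm{Var}_0T}$.
\end{theorem}
\begin{remark}
An estimator with error below $\|F_0-F_1\|_\infty/2$ would distinguish $\Pb_0$ from $\Pb_1$. Under the low-degree heuristic \cite{KWB}, with polylogarithmic $D$, no efficient estimator therefore beats $\sqrt{k/n}$ by more than logarithmic factors. Theorem \ref{t:ld} is evidence for this statement, and is not a lower bound against all polynomial-time algorithms.
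\end{remark}

\section{Estimation of the Absolute Moment}\label{sec:abs}
Both programs in Algorithm \ref{alg:abs} can be compared with an objective that uses the true intercept. For $w\in\{0,1\}$, define
\[
\mathcal L_w(\be)=\mathcal D(\be)+\frac wn\sum_{i=1}^n|r_i(\be)-\mu^*|+\lambda\|\be\|_1 .
\]
Then $\tilde\be$ minimizes $\mathcal L_0$, and $\hat\be$ minimizes $\mathcal L_1$ up to an error $2|\hat\mu-\mu^*|$. Given $\be$, write
\[
\tilde\xi_i=\xi_i+\sqrt n\theta_i,\qquad z_i=\x_i^\top(\be^*-\be),\qquad u_i=|\tilde\xi_i+z_i|-|\tilde\xi_i| ,
\]
so that $r_i(\be)-\mu^*=\tilde\xi_i+z_i$.

\begin{proposition}\label{p:loc}
Work in the setting of Theorem \ref{t:abs} with $\sigma_M=1$. There are $c_1,A_0>0$, depending only on $L$, such that the following holds with probability at least $1-4\delta$ for each fixed $A\ge A_0$ with $A\mathrm R\le c_1$. Every $\be$ with $\mathcal L_w(\be)<\mathcal L_w(\be^*)+A\mathrm R/2$ satisfies
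\[
|\bar z|\le A\mathrm R,\qquad\|z\|_{[J]}\le A\mathrm R,\qquad w|\bar u|\le2A\mathrm R .
\]
\end{proposition}
\begin{remark}
The proof only shows that $\|\be-\be^*\|_\Sigma\lesssim_L\sqrt{A\mathrm R}$. The average of the $u_i$ is nevertheless of order $\mathrm R$. It cannot be much below zero, by Jensen's inequality, and it cannot be much above zero, because $\be$ nearly minimizes $\mathcal L_1$.
\end{remark}

\section{Estimation of the Distribution Function}\label{sec:cdf}
Fix the value of $\vv=\be^*-\check\be$. Let $Z,Z'$ be independent copies of $\x^\top\vv$ for a fresh covariate $\x$, and let $e\sim F$ be independent of them. At $(\check\be,\vv)$, the population versions of $\hat p$ and $\hat p'$ are
\[
p(W)=\Pb\{(e+Z,Z)\in W\},\qquad p'(W)=\Pb\{(e+Z,Z')\in W\}.
\]
\begin{proposition}\label{p:test}
Let $\eta=6o/n+\gamma_s^{3/4}$, and suppose that $\eta\le1$. With probability at least $1-\delta$, for all $W\in\mathcal W$,
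\[
|p(W)-p'(W)|+|\hat p(W)-p(W)|\lesssim\eta^{2/3}\sqrt{p(W)+p'(W)}+\eta .
\]
\end{proposition}
\begin{remark}
The proposition is used twice. Applied to $W_t^0$, it shows that intervals of length $\|\vv\|_\Sigma>0$ have noise mass $O(\eta^{2/3})$. The wedges $W_t^\pm$ then have probability $O(\eta^{2/3})$, so for them the right-hand side is $O(\eta)$. This is the origin of the exponent $3/4$.
\end{remark}

The wedges compare the law of $e$ with that of $e+Z-Z'$, whereas the residuals have the law of $e+Z$. The next inequality, a quantitative form of Wiener's lemma, passes from one to the other.
\begin{proposition}\label{p:wiener}
Let $Z,Z'$ be i.i.d.\ with mean $0$, variance $1$, $\E|Z|^3\le L^3$ and density at most $L$. Let $e$ be any random variable independent of them, and let $F,G,H$ be the distribution functions of $e$, $e+Z$ and $e+Z-Z'$. Then $\|F-G\|_\infty\lesssim_L\|F-H\|_\infty$.
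\end{proposition}

\appendix
\begin{center}\textbf{Appendix}\end{center}
Below, $g$ is a standard Gaussian variable with density $\phi$ and distribution function $\Phi$, and $h_l$ are the orthonormal Hermite polynomials.

\section{Key Tools}\label{sec:tools}
The first three lemmas are standard concentration bounds. The last two are used for the lower bounds. All five are proved in Appendix \ref{sec:aux}.

\begin{lemma}\label{l:con}
Let $(U_i,\zeta_i)$, $i\le N$, be i.i.d., where the coordinates of $U_i\in\R^d$ have $\psi_2$-norm at most $2L$. Let $\varphi(\cdot,\zeta)$ be $1$-Lipschitz with $\varphi(0,\zeta)=0$. For fixed $B$, with probability at least $1-\delta$,
\[
\sup_{\|\vv\|_1\le B}\Big|\frac1N\sum_{i}\varphi(U_i^\top\vv,\zeta_i)-\E\varphi(U_1^\top\vv,\zeta_1)\Big|\lesssim LB\sqrt{\frac{\log(d/\delta)}N}.
\]
\end{lemma}

\begin{lemma}\label{l:tm}
Let $12\log(1/\delta)\le J\le n/4$.
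\begin{enumerate}
\item[(i)] For $a,u\in\R^n$, $|\TM(a+u)-\TM(a)|\le2|\bar u|+4\|u\|_{[J]}$.
\item[(ii)] Let $a_i$ be i.i.d.\ with $\E|a_i|^M\le1$, $M\ge2$. With probability at least $1-2\delta$, every $\tilde a$ that differs from $a$ in at most $J/2$ entries satisfies $|\TM(\tilde a)-\E a_1|\lesssim\sqrt{\log(1/\delta)/n}+(J/n)^{1-1/M}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:vc}
Let $p_n,p_n'$ be $\hat p,\hat p'$ computed from the uncontaminated responses, and let $p,p'$ be their expectations. With probability at least $1-\delta$, for all $\be,\vv,W$ and $\gamma=\gamma_{\|\be\|_0+\|\vv\|_0}$,
\[
|\sqrt{p_n}-\sqrt p|\le\sqrt\gamma,\qquad|\sqrt{p_n'}-\sqrt{p'}|\le\sqrt\gamma .
\]
\end{lemma}

In the next two lemmas, $\x_i\sim N(0,I_d)$ and there are no outliers.

\begin{lemma}\label{l:sparse}
Let $f$ be a density with $\phi/2\le f\le2\phi$, and let $0<\Delta\le1/2$. Put
\[
f_0(y)=\E f(y-\Delta g),\qquad \nu_l=\int\frac{\big(\E[h_l(g)f(y-\Delta g)]\big)^2}{f_0(y)}\,dy .
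\]
Let $\Pb_0$ be the law of the data when $\be^*=0$ and $e_i\sim f_0$. There is a prior on $s$-sparse vectors such that the law $\Pb_1$ of the data under this prior, with $e_i\sim f$, has the following property. If $n\sum_{l=1}^D\nu_l\le k/4$, then $|\E_1T-\E_0T|\le\sqrt{\mathrm{Var}_0T}$ for all $T$ as in Theorem \ref{t:ld}. If $n\sum_{l\ge1}\nu_l\le k/4$, then $\mathrm{TV}(\Pb_0,\Pb_1)\le1/2$.
\end{lemma}

\begin{lemma}\label{l:dense}
Let $2\le s\le n/2$, and let $\psi$ be odd with $|\psi|\le1$. Let $B_1\sim\mathrm{Beta}(\frac{s-1}2,\frac{n-s}2)$ and $B_2\sim\mathrm{Beta}(\frac s2,\frac{n-s}2)$ be independent. Given these, let $U\sim N(0,1-B_1/2)$ and $V\sim N(0,B_2/2)$ be independent, and put
\[
\Gamma=\E[\psi(U+V)\psi(U-V)\mid B_1,B_2].
\]
If $\sqrt2\,\E e^{n\Gamma}\le3/2$, then there is a prior on $s$-sparse vectors under which the laws of the data for $e_i\sim\phi$ and for $e_i\sim(1+\psi)\phi$ are within total variation distance $1/2$.
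\end{lemma}

\section{Proofs of Theorems \ref{t:abs}--\ref{t:ld}}
\subsection{Proof of Theorem \ref{t:abs}}
The algorithm is scale equivariant, so we take $\sigma_M=1$. We have $J/n\lesssim\mathrm R$, so $J\le n/4$. Since $M\ge2$, we also have $(J/n)^{1-1/M}\lesssim\mathrm R$. Apply Lemma \ref{l:tm}(ii) to $(\xi_i)$ and to $(|\xi_i|)$. With probability at least $1-4\delta$,
\begin{align}\label{oracle}
|\TM(\tilde\xi)|+|\TM(|\tilde\xi|)-\varsigma^*|\lesssim\mathrm R .
\end{align}

\noindent\underline{Step 1: The intercept}

Apply Proposition \ref{p:loc} to $\tilde\be$ with $w=0$ and $A=A_0$. Since $\hat\mu-\mu^*=\TM(\tilde\xi+z)$, Lemma \ref{l:tm}(i) and \eqref{oracle} give $|\hat\mu-\mu^*|\le C_1\mathrm R$, where $C_1$ depends only on $L$.

\noindent\underline{Step 2: The absolute moment}

The objective in line 3 of Algorithm \ref{alg:abs} differs from $\mathcal L_1$ by at most $C_1\mathrm R$ everywhere. Hence $\mathcal L_1(\hat\be)\le\mathcal L_1(\be^*)+2C_1\mathrm R$. Apply Proposition \ref{p:loc} to $\hat\be$ with $w=1$ and $A=\max\{A_0,5C_1\}$. Then
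\[
|\hat\varsigma-\TM(|\tilde\xi|)|\stackrel{(a)}\le C_1\mathrm R+|\TM(|\tilde\xi|+u)-\TM(|\tilde\xi|)|\stackrel{(b)}\le C_1\mathrm R+8A\mathrm R .
\]
Here (a) holds because $\TM$ is $1$-Lipschitz for the maximum norm, and (b) uses Lemma \ref{l:tm}(i) and $|u_i|\le|z_i|$. Together with \eqref{oracle}, this proves the bound. The total failure probability is at most $12\delta$.\qed

\subsection{Proof of Theorem \ref{t:cdf}}
The claim is trivial if $\eta>1$. Otherwise we work on the event of Proposition \ref{p:test}. Put $\Delta=\|\vv\|_\Sigma$, and let $G,H$ be the distribution functions of $e+Z$ and $e+Z-Z'$. The indicator of $W_t^+$ minus that of $W_t^-$ is $\I\{r-z\le t\}-\I\{r\le t\}$. Also, $r_i(\check\be)-\x_i^\top\vv=e_i$ for every uncontaminated $i$. Therefore
\begin{align}
&p(W_t^+)-p(W_t^-)=F(t)-G(t),\qquad p'(W_t^+)-p'(W_t^-)=H(t)-G(t),\label{id1}\\
&\big|\hat p(W_t^+)-\hat p(W_t^-)-\{F_n(t)-\hat F(t)\}\big|\le o/n .\label{id2}
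\end{align}
If $\Delta=0$, then $p(W_t^\pm)=p'(W_t^\pm)=0$, and Proposition \ref{p:test} with \eqref{id2} gives $\|\hat F-F_n\|_\infty\lesssim\eta$. Assume from now on that $\Delta>0$.

\noindent\underline{Step 1: Short intervals have little mass}

Put $a=\Delta/(16L)$ and $q=\sup_t\{F(t)-F(t-a)\}$. The density of $Z$ is at most $L/\Delta$, so $\E|Z|\ge\Delta/(4L)$. Since $\E Z=0$, we get $2a\le\E Z_+\le a+\Delta\sqrt{\Pb(Z>a)}$. Thus $\Pb(Z>a)\ge(16L)^{-2}$, and likewise $\Pb(Z<-a)\ge(16L)^{-2}$. Now
\begin{align*}
p'(W_t^0)-p(W_t^0)&=\E\big[\I\{Z>0\}\{F(t-Z')-F(t-Z)\}\big]\\
&\stackrel{(a)}=\E\big[\I\{Z>0\ge Z'\}\{F(t-Z')-F(t-Z)\}\big]\ge(16L)^{-4}\{F(t)-F(t-a)\},
\end{align*}
where (a) holds because the contribution of $\{Z>0,Z'>0\}$ vanishes by exchangeability. Proposition \ref{p:test} gives $q\lesssim_L\eta^{2/3}$.

\noindent\underline{Step 2: The bias}

A closed interval of length $\ell$ has $F$-mass at most $(\ell/a+2)q$. Conditioning on $Z$ and $Z'$, we obtain
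\[
p(W_t^\pm)\le\Pb(|e-t|\le|Z|)\lesssim_Lq,\qquad p'(W_t^\pm)\le\Pb(|e+Z-t|\le|Z'|)\lesssim_Lq .
\]
A second application of Proposition \ref{p:test} gives
\begin{align}\label{wedge}
|p(W_t^\pm)-p'(W_t^\pm)|+|\hat p(W_t^\pm)-p(W_t^\pm)|\lesssim_L\eta^{2/3}\eta^{1/3}+\eta=2\eta .
\end{align}
By \eqref{id1}, $\|F-H\|_\infty\lesssim_L\eta$. Proposition \ref{p:wiener}, applied to $e/\Delta$ and $Z/\Delta$, yields $\|F-G\|_\infty\lesssim_L\eta$.

\noindent\underline{Conclusion}

By \eqref{id1}, \eqref{id2} and \eqref{wedge}, $\|\hat F-F_n\|_\infty\lesssim_L\|F-G\|_\infty+\eta\lesssim_L\eta$. The second claim follows from the Dvoretzky--Kiefer--Wolfowitz inequality $\Pb(\|F_n-F\|_\infty>t)\le2e^{-2nt^2}$.\qed

\subsection{Proof of Theorem \ref{t:low}}
We use Le Cam's method. Suppose that two mixtures of instances are within total variation distance $1/2$, and that the target is constant on each, with values at distance $2t$. Then every estimator errs by at least $t$ with probability at least $1/4$ in some instance. It suffices to obtain each term separately.

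\noindent\underline{Part (i)}

Choose $\sigma_0$ with $\E|2\sigma_0g|^M=1$, so that $\sigma_0\le1/2$. The term $n^{-1/2}$ comes from $\be^*=0$ and Gaussian noise with standard deviations $\sigma_0$ and $\sigma_0(1+c/\sqrt n)$.

For the term $k/n$, take $f=\phi$ and $\Delta^2=k/(4n)$ in Lemma \ref{l:sparse}. Then $\nu_l=\{\Delta^2/(1+\Delta^2)\}^l$ and $\sum_{l\ge1}\nu_l=\Delta^2$. After multiplying the responses by $\sigma_0$, the two absolute moments differ by $\sigma_0(\sqrt{1+\Delta^2}-1)\E|g|$.

For the last term, let $o\ge1$, $\pi_0=o/(4n)$ and $\be^*=0$. Compare the noise $\sigma_0g$ with noise that equals $\sigma_0g$ with probability $1-\pi_0$ and $\pm(2\pi_0)^{-1/M}$, with a fair sign, otherwise. Both satisfy Assumption \ref{a:noise}, and their absolute moments differ by at least $\pi_0(2\pi_0)^{-1/M}/2$. By Markov's inequality, there are at most $o$ exceptional draws with probability at least $3/4$. In that case the adversary replaces them with Gaussian draws.

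\noindent\underline{Part (ii): The terms $n^{-1/2}$ and $o/n$}

Take $\be^*=0$, standard Gaussian noise, and two intercepts at distance $c/\sqrt n$ or $co/n$. In the second case the observations can be coupled so that each differs with probability at most $o/(4n)$, and the adversary acts as above.

\noindent\underline{Part (ii): The term $(k/n)^{3/4}$}

Let $\Delta^2=ck/n$ with $c$ small, $t_0=\Phi^{-1}(3/4)$ and $\Psi(u)=(1-u^2)_+^3$. Put
\[
f(u)=\phi(u)+\Delta^{1/2}\Psi'\Big(\frac{u-t_0}\Delta\Big).
\]
For small $c$, this is a density between $\phi/2$ and $2\phi$. Hence $1/f_0(y)\lesssim e^{y^2/2}$, and $\E[1/f_0(u+\Delta g)]\lesssim e^{2u^2/3}$ because $\Delta\le1/2$. Therefore
\[
\sum_{l\ge1}\nu_l\stackrel{(a)}=\int\frac{\mathrm{Var}\,f(y-\Delta g)}{f_0(y)}dy\stackrel{(b)}\le\Delta^2\int f'(u)^2\,\E\frac1{f_0(u+\Delta g)}\,du\stackrel{(c)}\lesssim\Delta^2 .
\]
Here (a) is Parseval's identity and (b) is the Gaussian Poincar\'e inequality. Step (c) holds because $f'-\phi'$ is supported in $[-2,2]$ and has squared integral $\int(\Psi'')^2$. Thus Lemma \ref{l:sparse} gives total variation at most $1/2$ when $c$ is small.

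The distribution functions of $f$ and $f_0$ are
\[
F_1(t)=\Phi(t)+\Delta^{3/2}\Psi\Big(\frac{t-t_0}\Delta\Big),\qquad
F_0(t)=\Phi\Big(\frac t{\sqrt{1+\Delta^2}}\Big)+\Delta^{3/2}\,\E\Psi\Big(\frac{t-t_0}\Delta-g\Big).
\]
Hence $F_1(t_0)-F_0(t_0)=\{1-\E\Psi(g)\}\Delta^{3/2}+O(\Delta^2)\gtrsim\Delta^{3/2}$. Both functions equal $3/4+O(\Delta^{3/2})$ at $t_0$ and $1/4+O(\Delta^2)$ at $-t_0$, and both densities equal $\phi+O(\Delta^{1/2})$ uniformly. The interquartile ranges therefore differ by $\{1-\E\Psi(g)\}\Delta^{3/2}/\phi(t_0)+O(\Delta^2)$.

\noindent\underline{Part (ii): The term $(s/n)^{3/4}/\sqrt{\log(2s)}$}

For $s=1$ this term is dominated by $n^{-1/2}$, so let $s\ge2$. We apply Lemma \ref{l:dense} with
\[
\psi(u)=\sqrt b\,\sin(\omega u)e^{-u^2/(2b^2)},\qquad b^2=\frac s{100n},\qquad\omega^2b^2=2\log s .
\]
We have $\psi(U+V)\psi(U-V)=\frac b2\{\cos(2\omega V)-\cos(2\omega U)\}e^{-(U^2+V^2)/b^2}$. For $Y\sim N(0,\tau)$,
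\[
\E\big[\cos(2\omega Y)e^{-Y^2/b^2}\big]=\Big(1+\frac{2\tau}{b^2}\Big)^{-1/2}\exp\Big(-\omega^2b^2\frac{2\tau}{b^2+2\tau}\Big)>0 .
\]
Drop the term with $\cos(2\omega U)$. The conditional variance of $U$ is at least $1/2$, so $\E[e^{-U^2/b^2}\mid B_1]\le b$. This gives
\[
n\Gamma\le\frac s{200}\exp\Big(-\frac{2B_2}{b^2+B_2}\log s\Big).
\]
Thus $n\Gamma\le s/200$ always, and $n\Gamma\le1/200$ if $B_2\ge b^2$. By \cite[Lemma 2.2]{DG}, $\Pb(B_2\le ts/n)\le(te^{1-t})^{s/2}$ for $0<t<1$. Hence
\[
\sqrt2\,\E e^{n\Gamma}\le\sqrt2\,\big\{e^{1/200}+(e^{1.01}/100)^{s/2}\big\}<3/2,
\]
and Lemma \ref{l:dense} applies. To bound the separation, note that for $m>0$
\begin{align}\label{dawson}
\int_0^\infty e^{-u^2/2}\sin(mu)\,du=\int_0^me^{-(m^2-u^2)/2}du\ge\frac{1-e^{-m^2}}m .
\end{align}
Indeed, both integrals solve $I'(m)=1-mI(m)$ with $I(0)=0$, and $m^2-u^2\le2m(m-u)$. Take $m=\omega b/\sqrt{1+b^2}\ge1$. After a change of variable, the two distribution functions differ at $0$ by
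\[
\int_0^\infty\psi\phi\gtrsim\frac{\sqrt b}\omega=\frac{b^{3/2}}{\sqrt{2\log s}} .
\]
This is the required term.\qed

\subsection{Proof of Theorem \ref{t:ld}}
Let $\Delta^2=k/(20n)$ and $\alpha^2=\Delta^2/(1+\Delta^2)$. Let $m^2=C(D+\log n)$ with $C$ large, and put $\omega=m/\alpha$. Since $k\ge\log2$, we can ensure $2^{D+1}e^{-m^2/2}\le\Delta^2$. We apply Lemma \ref{l:sparse} with $f(u)=\phi(u)\{1+\frac12\sin(\omega u)\}$.

Let $\zeta$ be standard Gaussian and independent of $g$, and let $\phi_\Delta$ be the density of $\zeta+\Delta g$. With $Y=(\zeta+\Delta g)/\sqrt{1+\Delta^2}$, there is a standard Gaussian $U$ independent of $Y$ such that
\[
g=\alpha Y+\sqrt{1-\alpha^2}\,U,\qquad\zeta=\sqrt{1-\alpha^2}\,Y-\alpha U .
\]
By Bayes' formula, $\E[h_l(g)f(y-\Delta g)]=\phi_\Delta(y)\,\E[h_l(g)\{1+\frac12\sin(\omega\zeta)\}\mid\zeta+\Delta g=y]$. Also $f_0\ge\phi_\Delta/2$ and $\E[h_l(g)\mid Y]=\alpha^lh_l(Y)$. Hence
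\[
\nu_l\le4\alpha^{2l}+\E\big|\E[h_l(g)e^{-\mathrm imU}\mid Y]\big|^2\stackrel{(a)}\le4\alpha^{2l}+\max_{j\le l}\frac{e^{-m^2}m^{2j}}{j!}\le4\alpha^{2l}+2^le^{-m^2/2}.
\]
Step (a) uses the expansion $h_l(g)=\sum_{j\le l}b_jh_j(U)h_{l-j}(Y)$ with $\sum_jb_j^2=1$, and $|\E h_j(U)e^{-\mathrm imU}|^2=e^{-m^2}m^{2j}/j!$. Thus $n\sum_{l=1}^D\nu_l\le5n\Delta^2=k/4$, and the bound on $T$ follows.

Let $F_0,F_1$ correspond to $f_0,f$. The case $l=0$ of Bayes' formula gives $|f_0/\phi_\Delta-1|\le e^{-m^2/2}$, so $|F_0(0)-\frac12|\le\Delta e^{-m^2/4}$. By \eqref{dawson}, $\frac12-F_1(0)\gtrsim1/\omega\gtrsim\Delta/m$. For large $C$, $\|F_0-F_1\|_\infty\gtrsim\Delta/m$.\qed

\section{Proofs of the Propositions in Sections \ref{sec:abs} and \ref{sec:cdf}}
\subsection{Proof of Proposition \ref{p:loc}}
Let $\vv=\be^*-\be$ and $\Delta=\|\vv\|_\Sigma$. Let $Z,Z'$ be copies of $\x^\top\vv$ and $\xi,\xi'$ copies of the noise, all independent. Define
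\[
\mathcal E_1(\vv)=\E|\xi-\xi'+Z-Z'|-\E|\xi-\xi'|,\qquad\mathcal E_2(\vv)=\E|\xi+Z|-\E|\xi| .
\]
By Jensen's inequality, $\mathcal E_2\ge0$.

\noindent\underline{Step 1: Curvature}

We have $\Pb(|\xi|\le2)\ge1/2$. For $0<t\le1$, split $[-2,2]$ into at most $5/t$ intervals of length at most $t$. The Cauchy--Schwarz inequality gives $\Pb(|\xi-\xi'|\le t)\ge t/20$. Since $\xi-\xi'$ is symmetric,
\[
\E|\xi-\xi'+z|-\E|\xi-\xi'|=\int_0^{|z|}\Pb(|\xi-\xi'|\le t)\,dt\ge\frac{\min\{z^2,1\}}{40}.
\]
By the Paley--Zygmund inequality, $\Pb(|Z-Z'|\ge\Delta)\gtrsim L^{-4}$. Hence there is $c_1=c_1(L)>0$ such that $\mathcal E_1(\vv)\ge c_1\Delta^2$ whenever $\Delta\le1$.

\noindent\underline{Step 2: Concentration}

Let $\mathcal V=\{\vv:c_1\Delta^2+\lambda\|\vv\|_1/2\le A\mathrm R\}$, on which $\Delta\le1$. Apply Lemma \ref{l:con} with $B=2A\mathrm R/\lambda$ to the averages of
\[
|\xi_i-\xi_{i'}+z_i-z_{i'}|-|\xi_i-\xi_{i'}|,\qquad|\xi_i+z_i|-|\xi_i|,\qquad z_i,\qquad(|z_i|-\sqrt A)_+ .
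\]
The first is an average over $n/2$ independent pairs. If $\mathrm C_\lambda$ is large, then with probability at least $1-4\delta$ each average is within $A\mathrm R/20$ of its expectation, uniformly on $\mathcal V$. In particular, $|\bar z|\le A\mathrm R/20$. Since $(|z|-\sqrt A)_+\le z^2/(4\sqrt A)$ and $J/n\lesssim\mathrm R$, for large $A_0$ we also have
\[
\|z\|_{[J]}\le\frac Jn\sqrt A+\frac{\Delta^2}{4\sqrt A}+\frac{A\mathrm R}{20}\le\frac{A\mathrm R}{16}.
\]
The outliers and their partners number at most $J$. Replacing $\xi$ by $\tilde\xi$ therefore changes the first average by at most $4\|z\|_{[J]}$ and the second by at most $2\|z\|_{[J]}$.

\noindent\underline{Step 3: Localization}

Considering separately whether $\|\vv\|_1\le4\sqrt s\|\vv\|_2$, we obtain
\[
\|\be\|_1-\|\be^*\|_1\ge\|\vv\|_1-2\sqrt s\|\vv\|_2\ge\tfrac12\|\vv\|_1-2\sqrt{s/\kappa}\,\Delta .
\]
On $\mathcal V$, $2\lambda\sqrt{s/\kappa}\,\Delta\lesssim_L\sqrt A\,\mathrm R$, so this term is at most $A\mathrm R/40$ for large $A_0$. Since $\frac2{20}+\frac6{16}+\frac1{40}=\frac12$, for all $\vv\in\mathcal V$ we have
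\begin{align}\label{basic}
\mathcal L_w(\be)-\mathcal L_w(\be^*)\ge c_1\Delta^2+\frac\lambda2\|\vv\|_1+w\mathcal E_2(\vv)-\frac{A\mathrm R}2 .
\end{align}
On the boundary of $\mathcal V$ the right-hand side is at least $A\mathrm R/2$. By convexity of $\mathcal L_w$, every $\be$ in the statement has $\vv\in\mathcal V$, which gives the first two bounds. If $w=1$, then \eqref{basic} gives $0\le\mathcal E_2(\vv)\le A\mathrm R$, and so $|\bar u|\le A\mathrm R(1+\frac1{20}+\frac2{16})\le2A\mathrm R$.\qed

\subsection{Proof of Proposition \ref{p:test}}
Work on the event of Lemma \ref{l:vc}, and put $\varepsilon=o/n$. Contamination changes $p_n$ and $p_n'$ by at most $\varepsilon$.

At $\be=\be^*$, the uncontaminated residual is independent of both $\x_i$ and $\x_{i'}$, so $p=p'$ for all $\vv$ and $W$. Hence $|p_n-p_n'|\le2\sqrt\gamma(\sqrt{p_n}+\sqrt{p_n'})$, and
\[
|\hat p-\hat p'|\le2\sqrt\gamma\big(\sqrt{\hat p}+\sqrt{\hat p'}\big)+4\sqrt{\gamma\varepsilon}+2\varepsilon\le2\sqrt\gamma\big(\sqrt{\hat p}+\sqrt{\hat p'}\big)+\gamma+6\varepsilon .
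\]
Thus $\mathcal T(\be^*)\le6\varepsilon$. By minimality, $\mathcal T(\check\be)\le\eta$ and $\gamma_{\|\check\be\|_0}\le\eta^{4/3}$.

Now take $\be=\check\be$ and $\vv=\be^*-\check\be$. Then $\gamma\le2\gamma_{\|\check\be\|_0}+\gamma_s\le3\eta^{4/3}$. Lemma \ref{l:vc} gives
\[
|\hat p-p|\le2\sqrt{\gamma p}+\gamma+\varepsilon,\qquad\sqrt{\hat p}\le\sqrt p+\sqrt\gamma+\sqrt\varepsilon,
\]
and the same for $\hat p'$ and $p'$. Combining these with $|\hat p-\hat p'|\le2\sqrt\gamma(\sqrt{\hat p}+\sqrt{\hat p'})+\gamma+\eta$, we obtain
\[
|p-p'|+|\hat p-p|\lesssim\sqrt{\gamma(p+p')}+\gamma+\eta .
\]
The claim follows because $\eta\le1$.\qed

\subsection{Proof of Proposition \ref{p:wiener}}
Let $\chi$ be the characteristic function of $Z$, and put $Y=Z-Z'$. Then $1-|\chi(\omega)|^2=2\E\sin^2(\omega Y/2)$. The density of $Y$ is at most $L$, and $\Pb(|Y|\le2)\ge1/2$. For $t\le1$ and $\omega\ne0$, the set of $y\in[-2,2]$ with $|\sin(\omega y/2)|\le t\min\{|\omega|,1\}$ has Lebesgue measure $O(t)$. Choosing $t$ to be a small multiple of $1/L$ gives
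\begin{align}\label{cf}
1-|\chi(\omega)|^2\gtrsim_L\min\{\omega^2,1\}.
\end{align}

Put $Q=(1-\bar\chi)/(1-|\chi|^2)$. We claim that $|Q|+|Q'|\lesssim_L1$. For $|\omega|\ge1$, this follows from \eqref{cf} and $|\chi'|\le1$. For $|\omega|\le1$, Taylor's formula and $\E Z=0$ give
\[
\frac{1-\bar\chi(\omega)}{\omega^2}=\int_0^1(1-t)\,\E[Z^2e^{-\mathrm it\omega Z}]\,dt,\qquad
\frac{1-|\chi(\omega)|^2}{\omega^2}=\int_0^1(1-t)\,\E[Y^2e^{\mathrm it\omega Y}]\,dt .
\]
Both functions and their derivatives are bounded in terms of $L$, and the second is bounded below by \eqref{cf}. This proves the claim.

Let $\rho$ be the density of $Z$. By Plancherel's theorem, $\|\chi\|_2^2+\|\chi'\|_2^2=2\pi\int(1+z^2)\rho(z)^2dz\le4\pi L$. Therefore $\chi Q$ is the Fourier transform of a function $K$ with $\int(1+z^2)|K(z)|^2dz\lesssim_L1$. By the Cauchy--Schwarz inequality, $\|K\|_1\lesssim_L1$. Finally,
\[
1-\chi=(1-|\chi|^2)(1-\chi Q).
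\]
Both sides are Fourier transforms of finite measures, which must then coincide. Convolving them with the bounded function $F$ gives $F-G=(F-H)-K*(F-H)$. Hence $\|F-G\|_\infty\le(1+\|K\|_1)\|F-H\|_\infty$.\qed

\section{Proofs of the Auxiliary Lemmas}\label{sec:aux}
\begin{proof}[Proof of Lemma \ref{l:con}]
Let $S$ be the supremum, and let $\epsilon_i$ be independent random signs. The contraction principle \cite[Theorem 4.12]{LT} removes $1$-Lipschitz maps that fix $0$ from the supremum of a Rademacher process, inside any convex increasing function, at the cost of a factor $2$. Together with symmetrization, it gives
\[
\E e^{tS}\le\E\exp\Big(4tB\Big\|\frac1N\sum_i\epsilon_iU_i\Big\|_\infty\Big)\le2d\exp(Ct^2B^2L^2/N),\qquad t>0 .
\]
Apply Markov's inequality and optimize over $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:tm}]
(i) Adding $u$ changes the sum of all entries by $n\bar u$. It changes the sum of the $J$ largest entries by at most $n\|u\|_{[J]}$, and the same holds for the $J$ smallest. Divide by $n-2J\ge n/2$.

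(ii) Put $K=(4n/J)^{1/M}$, so that $\Pb(|a_i|>K)\le J/(4n)$. By the Chernoff bound, at most $J/2$ of the $|a_i|$ exceed $K$, except with probability $e^{-J/12}\le\delta$. Then at most $J$ of the $|\tilde a_i|$ exceed $K$, so clipping $\tilde a$ to $[-K,K]$ does not change $\TM(\tilde a)$. Hence $\TM(\tilde a)$ is within $5JK/n$ of the mean of the clipped $a_i$. By Bernstein's inequality, that mean is within $O(\sqrt{\log(1/\delta)/n}+K\log(1/\delta)/n)$ of its expectation, except with probability $\delta$. The clipping bias is at most $K^{1-M}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:vc}]
We use the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. For $N$ i.i.d.\ observations and a class of sets with shatter function $\mathbb S$, it states that with probability at least $1-\delta'$ every set $E$ in the class satisfies
\[
|P_NE-PE|\le2\sqrt{\max\{P_NE,PE\}\,\frac{\log\mathbb S(2N)+\log(8/\delta')}N}.
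\]
Consequently $|\sqrt{P_NE}-\sqrt{PE}|^2\le4\{\log\mathbb S(2N)+\log(8/\delta')\}/N$.

The triples $(\x_i,\x_i^\top\be^*+e_i,\x_{i'})$ are i.i.d.\ for $i\le n/2$, and also for $i>n/2$. If $\|\be\|_0+\|\vv\|_0=j$, each relevant event is an intersection of two half-spaces of $\R^{2d+1}$, each involving at most $j+1$ coordinates. By Sauer's lemma, $\mathbb S(n)\le\{(2d+1)^{j+1}(n+1)^{j+2}\}^2$. Take $\delta'=\delta/(4d+2)$ and a union bound over $0\le j\le2d$ and the two halves. The full average lies between the averages over the two halves, so the claim holds for large $\mathrm C_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:sparse}]
Form $s$ disjoint groups of $\lfloor d/s\rfloor$ coordinates, and choose one coordinate uniformly from each group. Let $\vv$ equal $s^{-1/2}$ on the chosen coordinates and $0$ elsewhere, and put $\be^*=\Delta\vv$. For one observation, the likelihood ratio given $\vv$ is square integrable and equals
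\[
\frac{f(y-\Delta\x^\top\vv)}{f_0(y)}=1+\sum_{l\ge1}a_l(y)h_l(\x^\top\vv),\qquad\E_0a_l(y)^2=\nu_l .
\]
For an independent copy $\vv'$, we have $\vv^\top\vv'=S/s\in[0,1]$ with $S\sim\mathrm{Bin}(s,1/\lfloor d/s\rfloor)$. Also, $\E[h_l(\x^\top\vv)h_j(\x^\top\vv')]=\I\{l=j\}(\vv^\top\vv')^l$. Project $d\Pb_1/d\Pb_0$ onto the functions of degree at most $D$ in each $\x_i$. The projection has mean $1$ and squared norm
\[
\E\Big(1+\sum_{l=1}^D\nu_l(S/s)^l\Big)^n\le\E e^{kS/(4s)}\le\exp\Big[\frac{2s^2}d\Big\{\Big(1+\frac d{s^2}\Big)^{1/4}-1\Big\}\Big]\le e^{1/2}<2 .
\]
The Cauchy--Schwarz inequality gives the first claim. For $D=\infty$, apply the same bound to indicators, whose variance is at most $1/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:dense}]
\noindent\underline{Step 1: Reduction to the residuals}

Let $X$ be the $n\times s$ matrix of the first $s$ covariates, and let $\Pi$ be the projection onto its column space. Draw the first $s$ coefficients from $N(0,t^2I_s)$ and set the others to zero. The remaining covariates are then irrelevant, and $(X,\mathbf y)$ is equivalent to
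\[
\big(X,\ (I-\Pi)\mathbf e,\ \be^*+(X^\top X)^{-1}X^\top\mathbf e\big).
\]
Given $(X,\mathbf e)$, the total variation distance between the law of the last component and $N(0,t^2I_s)$ tends to $0$ as $t\to\infty$. It therefore suffices to show that the two laws of $(X,(I-\Pi)\mathbf e)$ are at distance strictly less than $1/2$.

Put $\Lambda(\mathbf e)=\prod_i\{1+\psi(e_i)\}\ge0$. Under Gaussian noise, the likelihood ratio of these two laws is $\E[\Lambda(\mathbf e)\mid X,(I-\Pi)\mathbf e]$. Its second moment is $\E\Lambda(\mathbf e)\Lambda(\mathbf e')$, where $\mathbf e'=(I-\Pi)\mathbf e+\Pi\mathbf g$ and $\mathbf g\sim N(0,I_n)$ is independent of everything else.

\noindent\underline{Step 2: Comparison with product measures}

Write $\mathbf e=\mathbf u+\mathbf w$ and $\mathbf e'=\mathbf u-\mathbf w$. Given $\Pi$, the vectors $\mathbf u\sim N(0,I-\Pi/2)$ and $\mathbf w\sim N(0,\Pi/2)$ are independent. The law of $(\mathbf u,\mathbf w)$ is invariant under orthogonal transformations of $\R^n$. It is therefore determined by the three statistics
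\[
S_1=\frac{\mathbf u^\top\mathbf w}{\|\mathbf w\|_2}\sim N(0,\tfrac12),\qquad S_2=\|\mathbf u\|_2^2-S_1^2\sim\chi^2_{n-s}+\tfrac12\chi^2_{s-1},\qquad S_3=\|\mathbf w\|_2^2\sim\tfrac12\chi_s^2,
\]
which are independent.

Let $\mathbb Q$ be the law under which, given $(B_1,B_2)$, the pairs $(u_i,w_i)$ are i.i.d.\ copies of $(U,V)$. This law is also invariant. Put $\tau=1-B_1/2\in[\frac12,1]$. Under $\mathbb Q$ and given $(B_1,B_2)$, the three statistics are independent with laws $N(0,\tau)$, $\tau\chi^2_{n-1}$ and $\frac12B_2\chi_n^2$. By the beta--gamma identity, averaging over $(B_1,B_2)$ gives $(S_2,S_3)$ exactly the joint law displayed above. Moreover, the $N(0,\frac12)$ density is at most $\sqrt2$ times the $N(0,\tau)$ density. Hence the law of $(S_1,S_2,S_3)$ is at most $\sqrt2$ times its law under $\mathbb Q$. By invariance, the same is true of the law of $(\mathbf u,\mathbf w)$.

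Since $\psi$ is odd, $\psi(U+V)$ and $\psi(U-V)$ have conditional mean zero. Consequently,
\[
\E\Lambda(\mathbf e)\Lambda(\mathbf e')\le\sqrt2\,\E_{\mathbb Q}\Lambda(\mathbf u+\mathbf w)\Lambda(\mathbf u-\mathbf w)=\sqrt2\,\E(1+\Gamma)^n\le\frac32 .
\]
The total variation distance is at most $\frac12\sqrt{1/2}<\frac12$, as required.
\end{proof}

\end{document}
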